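\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Number statistics for $\beta$-ensembles with rough potentials:\\
a square-root law for the largest variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_\I$ count the eigenvalues in a fixed bounded interval $\I$ for a $\beta$-ensemble of size $N$ with potential $V$. The variance of $N_\I$ grows like $\ln N$ in the bulk of the classical ensembles, and it has been suggested that the same law holds for all potentials. We determine how large the variance can be, for every $\beta>0$. Over perturbations of the Gaussian potential with oscillation at most one, its supremum for $\I=[0,L]$ and large $N$ is of order $\sqrt{N/\ln(1+\beta)}$, with absolute constants when $\beta\ge1$. For a fixed continuous potential it is $o(\sqrt N)$, and no smaller bound holds for all such potentials. It is $O(\ln N)$ as soon as $V$ is H\"older continuous at the endpoints of $\I$. For each $p>0$ we give explicit potentials for which the variance is of order $N^{1/(p+2)}$. One has a logarithmic cusp at an endpoint. In the other, $\I$ is a half-line and $V$ is an analytic perturbation of the Cauchy potential that vanishes at infinity. For the cusp, the rate function of $N_\I/N$ vanishes at its minimum with exponent $2+1/(p+1)$, and reading the variance from it gives the wrong power of $N$.
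\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Counting the particles in part of a trap is a direct way to see the Pauli principle at work. For $N$ free fermions in the ground state of a one-dimensional harmonic trap, the number $N_\I$ of particles in a macroscopic bulk interval $\I$ has a variance of order $\ln N$. Independent particles would give order $N$. The rescaled positions of the fermions follow the case $\beta=2$, $V(x)=x^2/2$ of the $\beta$-ensemble
\begin{equation}
P(\vec x)=\frac1{Z}\,\e^{-\beta N\sum_iV(x_i)}\prod_{i<j}|x_i-x_j|^\beta ,
\label{jpdf}
\end{equation}
and the logarithm is the one found in random matrix theory by Dyson and Mehta \cite{DM}.

Marino, Majumdar, Schehr and Vivo \cite{MMSV} studied $N_\I$ in the Gaussian, Wishart and Cauchy ensembles by the Coulomb gas method. They wrote the probability that $N_\I=kN$ as $\exp[-\beta N^2\psi(k)]$, expanded $\psi$ around its minimum $\overline k$, and extracted the variance from this expansion. In all three cases they obtained
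\begin{equation}
\psi(\overline k+\delta)\propto\frac{\delta^2}{\ln(1/|\delta|)},\qquad
\Var(N_\I)=\frac{2}{\beta\pi^2}\ln\big(Ng^{(V)}(\I)\big)+O(1).
\label{loglaw}
\end{equation}
They suggested that this form of the variance may extend to all potentials.

For regular potentials there is now much rigorous support for \eqref{loglaw}. Najnudel and Vir\'ag \cite{NV} proved logarithmic variance bounds for the Gaussian and circular ensembles at every $\beta$. For regular analytic one-cut potentials, Charlier \cite{Cha} obtained precise asymptotics at $\beta=2$, and Bourgade, Mody and Pain \cite{BMP} proved a central limit theorem on the scale $\sqrt{\ln N}$ at every $\beta$. The general bounds known to us that do not use smoothness are only of order $N$. They come from the determinantal structure at $\beta=2$ \cite{BD}, and from Zhang's argument with Lorentzian polynomials for $\beta\le2$ \cite{Zha}.

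In the opposite direction, Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN} solved a unitary ensemble whose $N$-independent weight decays like $\exp(-c\ln^2|x|)$. Canali and Kravtsov \cite{CK} showed that it has a linear number variance in suitable windows, because of correlations between $x$ and $-x$. Its eigenvalues spread over an exponentially growing range, so it does not tell us what happens in \eqref{jpdf} with a fixed potential and a fixed interval. It does supply the mechanism behind our examples.

This paper has two aims. The first is a variance bound for every $\beta$ and every $V$ that involves only the oscillation of $V$ near the endpoints of $\I$. The second is to construct potentials that attain it. For bounded perturbations the result is a square root, for the following reason. Place $n$ eigenvalues at $\pm q,\pm q^2,\dots,\pm q^n$ with $q$ small. Their signs are almost independent, so they contribute about $n/4$ to $\Var(N_{[0,L]})$. Holding them there against their repulsion takes a well of depth about $n^2$ in $NV$. A bounded perturbation of $V$ can therefore hold about $\sqrt N$ of them. We prove that it can, and that no other arrangement gives a larger order.

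Section \ref{summary} states the results. The upper bound is proved in section \ref{upper} and a general lower bound in section \ref{lower}. They are applied to perturbations of the Gaussian ensemble in section \ref{gauss} and to the explicit potentials in section \ref{explicit}, which also treats the rate function. We conclude in section \ref{concl}. Appendix \ref{app} computes an equilibrium density.

\section{Setting and summary of results}
\label{summary}

A potential is a real measurable function $V$ for which \eqref{jpdf} is normalizable. It may depend on $N$ unless we call it fixed. Averages are written $\langle\cdot\rangle$, and $f\asymp g$ means that $f/g$ is bounded above and below by positive constants. Throughout,
\[
\lambda=\ln(1+\beta).
\]

\emph{Arbitrary potentials:} For $\I=[a,b]$ define the oscillation of $V$ at the endpoints,
\[
\Omega_t=\sup\big\{|V(x)-V(y)|:\ y\in\{a,b\},\ |x-y|\le\e^{-t}\big\}.
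\]

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that, for all $\beta>0$, all $N$, all potentials, all $a<b$ and all $t\ge\max(2,\ln N)$,
\begin{equation}
\Var(N_{[a,b]})\le C\left[1+\frac{t+\ln(1+b-a)}{\lambda}+\frac{N\Omega_t}{t}\right].
\label{main}
\end{equation}
\end{theorem}

Fix $V$, $\beta$ and $\I$. If $V$ is bounded near $a$ and $b$, then $t=\sqrt{\lambda N}$ gives $\Var(N_\I)=O(\sqrt N)$. If $V$ is continuous at $a$ and $b$, then $t=\epsilon\sqrt N$ with arbitrary $\epsilon>0$ gives $o(\sqrt N)$. If $V$ is H\"older continuous there with exponent $\alpha\le1$, then $t=\alpha^{-1}\ln N$ gives $O(\ln N)$. Nothing is assumed about the equilibrium measure.

\medskip
\emph{Perturbed $\beta$-Gaussian ensemble:} Let $\omega$ be positive, nondecreasing and concave on $(0,\infty)$. Let $\mathcal W_\omega$ be the class of measurable $W$ with $|W(x)-W(y)|\le\omega(|x-y|)$ for $x\ne y$. Define $T_N>0$ by
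\begin{equation}
T_N^2=\lambda N\,\omega(\e^{-T_N}).
\label{TN}
\end{equation}
Take $V=x^2/2+W$. When $T_N<6\ln N$, Theorem \ref{thm1} with $t=6\ln N$ gives a variance $O(\ln N)$ throughout the class. In the remaining case we find the exact order.

\begin{theorem}\label{thm2}
Fix $\beta>0$, $L>0$ and $\omega$, and let $V=x^2/2+W$. For all sufficiently large $N$ with $T_N\ge6\ln N$,
\begin{equation}
c\,\frac{T_N}{\lambda}\le\sup_{W\in\mathcal W_\omega}\Var(N_{[0,L]})\le C\,\frac{T_N}{\lambda},
\end{equation}
where $c,C>0$ depend only on $\min(\beta,1)$. If $\omega(0^+)=0$, every infinite sequence of such $N$ has a subsequence along which one fixed bounded $W\in\mathcal W_\omega$ satisfies the lower bound.
\end{theorem}

The theorem has the following consequences for $\I=[0,L]$.
\begin{itemize}
\item[(i)] For $\omega\equiv1$, the largest variance is of order $\sqrt{N/\ln(1+\beta)}$.
\item[(ii)] For $\omega(r)=r^\alpha$ with $\alpha<1/6$, it is of order $\ln N/[\alpha\ln(1+\beta)]$. The logarithm in \eqref{loglaw} survives, but at large $\beta$ the factor $1/\beta$ is replaced by $1/\ln\beta$.
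\item[(iii)] For every sequence $\epsilon_N\to0$, some fixed bounded continuous $W$ has $\Var(N_\I)\ge\epsilon_N\sqrt N$ for infinitely many $N$.
\item[(iv)] If $\omega(0^+)=0$, then every fixed $W\in\mathcal W_\omega$ has variance $O(\ln N)$ if and only if $\omega(r)=O(r^\alpha)$ as $r\to0$ for some $\alpha>0$.
\end{itemize}

\medskip
\emph{Logarithmic cusp and perturbed $\beta$-Cauchy ensembles:} For $p>0$ set
\begin{equation}
V_p(x)=\frac{1}{2\,[\ln(1+|x|^{-2/p})]^{p}},\qquad
V_p^{(C)}(x)=\Big(\frac{N-1}{2N}+\frac1{\beta N}\Big)\ln(1+x^2)+\frac1{[\ln(2+x^2)]^{p}} .
\end{equation}
The first is continuous, has a cusp at $V_p(0)=0$, and behaves like $x^2/2$ at infinity. For instance, $0\le V_1-x^2/2\le1/4$. The second is the Cauchy potential plus an analytic term that vanishes at infinity.

\begin{theorem}\label{thm3}
Fix $\beta,p>0$. As $N\to\infty$,
\[
\Var(N_{[0,L]})\asymp N^{1/(p+2)}\ \text{ for $V_p$ and fixed $L>0$},\qquad
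\Var(N_{[L,\infty)})\asymp N^{1/(p+2)}\ \text{ for $V_p^{(C)}$ and fixed $L\ge0$}.
\]
\end{theorem}

Thus every exponent in $(0,1/2)$ occurs, along the full sequence of $N$.

\medskip
\emph{Rate function:} Let $V$ be fixed and continuous, with $V(x)/\ln|x|\to\infty$ at infinity. The action $S[\mu]=\int V\dd\mu-\frac12\iint\ln|x-y|\,\dd\mu\,\dd\mu$ has a unique minimizer $\mu_V$ among probability measures. The rate function of \cite{MMSV} is
\[
\psi(k)=\inf\{S[\mu]-S[\mu_V]:\ \mu(\I)=k\},\qquad \overline k=\mu_V(\I).
\]

\begin{theorem}\label{thm4}
For every such $V$ and every $\I=[a,b]$, $\psi(\overline k+\delta)/|\delta|^3\to\infty$ as $\delta\to0$. For $V_p$ and $\I=[0,L]$, $\psi(\overline k+\delta)\asymp|\delta|^{2+1/(p+1)}$ as $\delta\to0$. In particular the exponent $3$ cannot be lowered.
\end{theorem}

The matching argument of \cite{MMSV} estimates the variance by $\delta^2/(2\beta\psi)$ at $\delta=1/N$. For $V_p$ this gives $N^{1/(p+1)}$. Solving $N^2\psi\asymp1$ for $(N\delta)^2$ gives $N^{1/(p+3/2)}$. By Theorem \ref{thm3}, both are too large by a power of $N$.

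\section{Arbitrary potentials}
\label{upper}

In this section $C$ denotes absolute constants. We decompose $N_\I$ over scales, as is done for instance in \cite{CL}. Adding standard deviations would give the square of the number of scales. The main point below is that the variances themselves can be added.

\subsection{The Coulomb gas}

Write $X\wedge Y$ and $X\vee Y$ for the coordinatewise minimum and maximum in $\mathbb R^d$. We use two classical inequalities in their continuous form \cite{KR}.
\begin{itemize}
\item \emph{Four functions theorem.} If $f_1,\dots,f_4\ge0$ satisfy $f_1(X)f_2(Y)\le f_3(X\vee Y)f_4(X\wedge Y)$ for all $X,Y$, then $\int f_1\int f_2\le\int f_3\int f_4$.
\item \emph{FKG inequality.} If a probability density satisfies $f(X)f(Y)\le f(X\vee Y)f(X\wedge Y)$ for all $X,Y$, then square-integrable nondecreasing functions have nonnegative covariance.
\end{itemize}
The ordered eigenvalues are known to satisfy the second hypothesis \cite{KR,BKM}. We need a version on the circle, with auxiliary variables.

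Put $x=-\cot\pi\theta$. The density of the ordered angles extends to
\[
\tilde P(\theta)=\prod_{i<j}\sin^\beta\pi(\theta_j-\theta_i)\prod_iw(\theta_i)
\quad\text{on}\quad
\mathcal C=\{\theta\in\mathbb R^N:\ \theta_1<\dots<\theta_N<\theta_1+1\},
\]
where $w\ge0$ has period one. We set $\tilde P=0$ elsewhere. The set $\mathcal C$ is convex and closed under $\wedge$ and $\vee$.

For $z$ in the upper half-plane $\mathbb H$, let $\gamma_z(x)=\mathrm{Im}\,z/(\pi|x-z|^2)$ be the Cauchy density. For $0\le\theta<1$ define
\[
F_z(\theta)=\int_{-\infty}^{x(\theta)}\gamma_z\quad(z\in\mathbb H),\qquad
F_z(\theta)=\mathbf 1[x(\theta)\ge z]\quad(z\in\mathbb R).
\]
Extend these by $F_z(\theta+1)=F_z(\theta)+1$, and call $h_z=\sum_iF_z(\theta_i)$ the height at $z$. Then $h_a-h_b=N_{[a,b]}$ almost surely. For $z\in\mathbb H$ we have $h_z=\int h_x\gamma_z(x)\dd x$, the function $F_z$ is smooth, and
\begin{equation}
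F_z'(\theta)F_z'(\theta')\sin^2\pi(\theta-\theta')=\pi^2\gamma_z(x)\gamma_z(x')(x-x')^2\le1 .
\label{angle}
\end{equation}
Indeed, the middle expression is the squared sine of the angle at $z$ in the triangle $x,z,x'$.

Take $z_1,\dots,z_l\in\mathbb H$, and write $h$ and $F$ for the corresponding vectors. Let $H$ be a positive definite $l\times l$ matrix such that
\begin{equation}
H_{mn}\le0\ \ (m\ne n),\qquad HF'(\theta)\ge0\ \text{ componentwise for all }\theta,\qquad \mathrm{Tr}\,H\le\pi^2\beta .
\label{Hcond}
\end{equation}
Let $\xi$ be $h$ plus an independent centered Gaussian vector with covariance $H^{-1}$. The joint weight of $X=(\theta,\xi)$ is
\[
G(X)=\tilde P(\theta)\exp\big[-\tfrac12(\xi-h)^{T}H(\xi-h)\big].
\]

\begin{lemma}\label{lattice}
For $X=(\theta,\xi)$ and $Y=(\theta',\xi')$,
\[
G(X)G(Y)\le G(X\vee Y)\,G(X\wedge Y)\exp\Big[-\sum_{m\ne n}|H_{mn}|(\xi_m-\xi'_m)_+(\xi'_n-\xi_n)_+\Big].
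\]
\end{lemma}

\begin{proof}
We may assume $\theta,\theta'\in\mathcal C$. The factors $w$ are the same on both sides, so we drop them. The mixed second derivatives of $\ln G$ are $-H_{mn}$ for a pair $(\xi_m,\xi_n)$ and $(HF'(\theta_i))_m$ for a pair $(\xi_m,\theta_i)$. For a pair $(\theta_i,\theta_j)$, by \eqref{angle}, we get
\[
\frac{\pi^2\beta}{\sin^2\pi(\theta_i-\theta_j)}-F'(\theta_i)^THF'(\theta_j)\ge\frac{\pi^2\beta-\mathrm{Tr}\,H}{\sin^2\pi(\theta_i-\theta_j)} .
\]
All three are nonnegative by \eqref{Hcond}. The vectors $(X-Y)_+$ and $(Y-X)_+$ have disjoint supports. Integrating $\partial_s\partial_{s'}\ln G\big(X\wedge Y+s(X-Y)_++s'(Y-X)_+\big)$ over $[0,1]^2$ gives the claim.
\end{proof}

Define integer heights by $K_{z_m}=\lfloor\xi_m\rfloor$, and by $K_z=h_z$ for real $z$. The relabeling
\[
(\theta_1,\dots,\theta_N;\ \xi_1,\dots,\xi_l)\mapsto(\theta_2,\dots,\theta_N,\theta_1+1;\ \xi_1+1,\dots,\xi_l+1)
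\]
preserves $G$ and Lebesgue measure. It raises every $K_z$ by one, and also $\sum_i\lfloor\theta_i\rfloor$. Each level set of any of these functions is therefore a fundamental domain. The original ensemble is the level set $\sum_i\lfloor\theta_i\rfloor=0$. Differences of heights are invariant, so their joint law may be computed by restricting $G$ to any level set of any $K_z$.

For distinct $z,z'\in\mathbb H\cup\mathbb R$ let
\[
D(z,z')=\Var(K_z-K_{z'}),
\]
where the noises are independent with variance $3/(\pi^2\beta)$. Rounding changes a difference by less than one, so
\begin{equation}
D(a,b)=\Var(N_{[a,b]}),\qquad D(z,z')\le2\Var(h_z-h_{z'})+C(1+1/\beta).
\label{compare}
\end{equation}

\begin{lemma}\label{triangle}
For distinct points, $D(z,z'')\le D(z,z')+D(z',z'')$. Moreover, $\Var(N_J)\le\langle N_J\rangle$ for every bounded interval $J$.
\end{lemma}

\begin{proof}
At most three noises are involved, so $H=(\pi^2\beta/3)\,\mathrm{Id}$ satisfies \eqref{Hcond}. Restrict $G$ to $\{K_{z'}=N\}$. For $z'\in\mathbb H$ this confines one coordinate of $\xi$ to an interval. For $z'=-\cot\pi\vartheta$ with $0<\vartheta<1$, it confines $\theta$ to $\mathcal C\cap[\vartheta,\vartheta+1)^N$. Both sets are closed under $\wedge$ and $\vee$, so the FKG inequality applies. On them, $K_z-K_{z'}$ and $K_{z''}-K_{z'}$ coincide with nondecreasing functions. Their covariance is therefore nonnegative, which is the triangle inequality.

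Now cut $J$ into pieces $J_k$. The triangle inequality gives $\Var(N_J)\le\sum_k\langle N_{J_k}^2\rangle$. By dominated convergence, the right side tends to $\langle N_J\rangle$ as the mesh tends to zero.
\end{proof}

The next lemma bounds the contribution of one scale. Exchanging the minimum and maximum of two shifted configurations is a device from the theory of random surfaces \cite{She}.

\begin{lemma}\label{onescale}
Let $R=3+\beta$. If $z,z'\in\mathbb H$ satisfy $R^{-1}\le\gamma_z/\gamma_{z'}\le R$ on $\mathbb R$, then $D(z,z')\le C(1+1/\beta)$.
\end{lemma}

\begin{proof}
In this proof we use correlated noise,
\[
H=\kappa\begin{pmatrix}R&-1\\-1&R\end{pmatrix},\qquad\kappa=\frac{\pi^2\beta}{2R},
\]
which satisfies \eqref{Hcond}. Let $p_k$ be the probability that $K_z-K_{z'}=k$. It is proportional to the integral of $G$ over $\{(K_z,K_{z'})=(k+j,j)\}$, for any $j$ and with the same constant.

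Let $d\ge4$. If $(K_z,K_{z'})$ equals $(k+d,0)$ at $X$ and $(k+2,2)$ at $Y$, then it equals $(k+d,2)$ at $X\vee Y$ and $(k+2,0)$ at $X\wedge Y$. The exponential in Lemma \ref{lattice} is then at most $\e^{-\kappa(d-3)}$. The four functions theorem gives
\[
p_{k+d}\,p_k\le\e^{-\kappa(d-3)}\,p_{k+d-2}\,p_{k+2}.
\]
Set $q(d)=\sum_kp_kp_{k+d}$. Summing over $k$ yields $\kappa(d-3)q(d)\le q(d-4)-q(d)$. Multiplying by $d$ and summing, we find $\kappa\sum_{d\ge4}d(d-3)q(d)\le7$. Hence
\[
\Var(K_z-K_{z'})=\sum_{d\ge1}d^2q(d)\le9+28/\kappa .
\]
Independent noise only adds variance, so $\Var(h_z-h_{z'})\le\Var(\xi_1-\xi_2)\le2\Var(K_z-K_{z'})+2$. The left side does not involve the noise, and \eqref{compare} finishes the proof.
\end{proof}

\subsection{Number of eigenvalues near a point}

We displace one charge at random, in the spirit of Thoma's isotropic averaging for Coulomb gases \cite{Tho}.

\begin{lemma}\label{wegner}
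Let $t\ge2$, and let $J$ be the interval of radius $\e^{-4t}$ centered at $a$ or at $b$. Then
\[
\langle N_J\rangle\le1+CN\e^{-t}+2N\Omega_t/t .
\]
\end{lemma}

\begin{proof}
Put $\eta=\e^{-2t}/2$ and $\phi(y)=\frac12\ln(1+\eta^2/y^2)\ge0$. The Poisson formula gives $\int\ln|1+u/y|\,\gamma_{\ii\eta}(u)\dd u=\phi(y)$. Let $\chi$ be the density $\gamma_{\ii\eta}$ conditioned on $|u|\le\e^{-t}/2$, so that $\chi\le1/\eta$. On the discarded tail we use $\ln|1+u/y|\le\phi(y)+\frac12\ln(1+u^2/\eta^2)$, and obtain
\begin{equation}
\int\ln|1+u/y|\,\chi(u)\dd u\ge\phi(y)-Ct\e^{-t}.
\label{poisson}
\end{equation}
Let $\vec x^{\,i,u}$ be $\vec x$ with $x_i$ replaced by $x_i+u$. A change of variables gives
\[
\Big\langle\sum_{i:\,x_i\in J}\int\frac{P(\vec x^{\,i,u})}{P(\vec x)}\chi(u)\dd u\Big\rangle\le\frac{N|J|}{\eta}\le N\e^{-t}.
\]
For $x_i,x_j\in J$ we have $\phi(x_i-x_j)\ge t$. By Jensen's inequality and \eqref{poisson}, each integral is at least $\e^{\beta E(N_J)}$, where
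\[
E(n)=(n-1)t-CNt\e^{-t}-2N\Omega_t .
\]
The function $n\,\e^{\beta E(n)}$ is convex for $n\ge0$, so $\langle N_J\rangle\,\e^{\beta E(\langle N_J\rangle)}\le N\e^{-t}$. Thus either $\langle N_J\rangle\le N\e^{-t}$ or $E(\langle N_J\rangle)\le0$.
\end{proof}

\subsection{Number variance}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $r=\e^{-5t}$ and $y=1+b-a$. We apply the triangle inequality along
\[
a\ \to\ a+\ii r\ \to\cdots\to\ a+\ii y\ \to\ b+\ii y\ \to\cdots\to\ b+\ii r\ \to\ b .
\]
Each vertical step inside $\mathbb H$ changes the imaginary part by a factor at most $R$. Lemma \ref{onescale} applies to these steps. It also applies to the horizontal step, where the ratio of the Cauchy densities is at most $3$. Together these steps contribute at most
\[
C\Big(1+\frac1\beta\Big)\Big(1+\frac{\ln(y/r)}{\ln(3+\beta)}\Big)\le C\Big(1+\frac{t+\ln y}{\lambda}\Big).
\]
For the first step, take $J$ centered at $a$ as in Lemma \ref{wegner}. The density $\gamma_{a+\ii r}$ has mass at most $\e^{-t}$ outside $J$. Convexity of the variance and the second part of Lemma \ref{triangle} give
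\[
\Var(h_a-h_{a+\ii r})\le\int\Var(h_a-h_x)\,\gamma_{a+\ii r}(x)\dd x\le\langle N_J\rangle+N\e^{-t}.
\]
The last step is treated in the same way. Since $N\e^{-t}\le1$, Lemma \ref{wegner} and \eqref{compare} give \eqref{main}.
\end{proof}

\section{Potentials with a well at an endpoint}
\label{lower}

Let $V$ be even, continuous, and locally Lipschitz away from $0$. Write $x_i=\sigma_i\e^{-t_i}$ with $\sigma_i=\pm1$, and call $t_i$ the \emph{depth} of particle $i$. The potential pulls a particle at depth $t$ deeper with the force
\[
m(t)=-\frac{\dd}{\dd t}\,NV(\e^{-t}).
\]

\begin{proposition}\label{prop}
Fix $\beta>0$ and $A\ge1$. There are $\epsilon\in(0,1/4]$ and $c>0$, depending only on $A$ and $\min(\beta,1)$, with the following property. Fix $0<\nu\le\epsilon/\lambda$, $t_*\in\mathbb R$, $c_*>0$ and $L>0$. Let $N\to\infty$ along a sequence, with $V$ and $T$ depending on $N$ and $\ln N\le T=o(N)$. Assume that
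\begin{itemize}
\item[(H1)] $m\ge c_*N$ on $(-\infty,t_*)$, and $m$ is nonnegative and nonincreasing on $(t_*,\infty)$;
\item[(H2)] $m$ is $C^1$ with $\nu\le-m'\le A\nu$ on the window $(5T,6T)$;
\item[(H3)] $N|V(x)-V(y)|\le A\nu T^2(1+|x|)$ whenever $|x-y|\le\e^{-T}$.
\end{itemize}
Then $\Var(N_{[0,L]})\ge c\nu T$ for all large $N$ in the sequence.
\end{proposition}

The proof occupies this section. Call particle $i$ \emph{isolated} if $t_i$ lies in the window and
\[
\sum_{j\ne i}\e^{-|t_i-t_j|}\le\frac1{2+2\beta}.
\]
Let $n_{\rm iso}$ be the number of isolated particles. We show that $\langle n_{\rm iso}\rangle$ is at least a constant times $\nu T$, and that each isolated particle contributes a constant to the variance. We use
\[
\Gamma=64\Big(1+\frac1{\min(\beta,1)}\Big),\qquad B=5000A\Gamma,\qquad\ell=16B+2\lambda ,
\]
and choose $\epsilon$ so small that $\nu\le\epsilon/\lambda$ implies
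\begin{equation}
AB\ell\nu\le1/4 .
\label{small}
\end{equation}
This is possible because $\ell/\lambda$ is bounded in terms of $A$ and $\min(\beta,1)$. Below, $N$ is large, and the constants in $O(\cdot)$ may depend on all the fixed parameters.

\subsection{The Coulomb gas in logarithmic coordinates}

Define
\[
\Phi_i(s)=\sum_{j\ne i}\ln\big(1-\sigma_i\sigma_j\e^{-|s-t_j|}\big),\qquad c_i=\sum_j\e^{-|t_i-t_j|},
\]
where the second sum includes $j=i$. Then
\begin{equation}
\Phi_i(t_i)\le c_i,\qquad\text{and}\qquad\Phi_i(s)\ge-1\ \text{ whenever }\ \sum_{j\ne i}\e^{-|s-t_j|}\le\tfrac12 .
\label{Phi}
\end{equation}
Let $\R_i(d)$ be the factor by which the density of $(\vec t,\vec\sigma)$ changes when $t_i$ is replaced by $t_i+d$. Note that $|x_i-x_j|=\e^{-\min(t_i,t_j)}(1-\sigma_i\sigma_j\e^{-|t_i-t_j|})$. If $k$ particles are deeper than $i$, and the move crosses no other depth, then
\begin{equation}
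\frac1\beta\ln\R_i(d)=\int_{t_i}^{t_i+d}\Big(m(u)-k-\frac1\beta\Big)\dd u+\Phi_i(t_i+d)-\Phi_i(t_i).
\label{ratio}
\end{equation}
The term $1/\beta$ comes from the Jacobian. We call the integrand the \emph{net force} and the integral the \emph{work}. For fixed $d$ and any nonnegative function $f$ of the configuration, a change of variables gives
\begin{equation}
\big\langle\R_i(d)\,f(\text{configuration after the move})\big\rangle=\langle f\rangle .
\label{transport}
\end{equation}

We control three quantities:
\[
M=\#\{i:t_i\ge4T\},\qquad
Y=\sum_i\sum_{d\in\mathbb Z}\e^{-|d|}\,\R_i(d)\,\mathbf 1[t_i+d\ge4T],\qquad
\Delta_n=\sum_{j:\,t_j\le n}\frac{\e^{-n}}{x_j}.
\]
Lemma \ref{wegner}, whose proof uses only the oscillation at the center of $J$, and (H3) give $\langle M\rangle\le3A\nu T$. By \eqref{transport}, $\langle Y\rangle\le3\langle M\rangle$. With $r=\e^{-n}$ we have
\[
\Delta_n=\int_r^\infty\big(N_{[r,y]}-N_{[-y,-r]}\big)\frac{r\,\dd y}{y^2}.
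\]
This has mean zero by symmetry. Theorem \ref{thm1} with $t=T$ and (H3) give $\Var(N_{[r,y]})=O(T(1+y))$. Put $t_-=t_*-2/c_*$. Minkowski's inequality then gives $\langle\Delta_n^2\rangle=O(T)$, uniformly for $n\ge t_-$. By the inequalities of Markov and Chebyshev, the event
\begin{equation}
M+Y\le48A\nu T,\qquad|\Delta_n|\le T^{3/2}\ \text{ for all integers }n\in[t_-,6T]
\label{good}
\end{equation}
has probability at least $3/4-O(1/T)\ge1/2$.

\subsection{Gaps}

In this subsection the configuration satisfies \eqref{good}. In particular $M=o(N)$. The depths cut the window into open intervals, which we call gaps. A gap is \emph{interior} if both of its ends are depths of particles. At most two gaps are not interior.

The shallow ends of the interior gaps of length at least $1$ are at mutual distance at least $1$, and so are the deep ends. Since $N\e^{-T}\le1$, summing geometric series gives
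\begin{equation}
\sum_{\substack{\text{interior gaps }(t_i,t_{i'})\\ \text{of length}\ \ge1}}(c_i+c_{i'})\le10M .
\label{ends}
\end{equation}

Call a gap \emph{long} if its length $g$ is at least $\Gamma/\nu$, which exceeds $64$. We claim that a long gap attracts one of its two neighbors. Let $u_0$ be its midpoint and $k\le M$ the number of particles deeper than $u_0$.
\begin{itemize}
\item If $m(u_0)\ge k+1/\beta$, let $i$ be the nearest particle on the shallow side. It exists because $k<N$.
\item Otherwise let $i$ be the nearest particle on the deep side. It exists because $m(u_0)\ge\nu g/2>1/\beta$ forces $k\ge1$.
\end{itemize}
In both cases (H1) and (H2) show that, at a depth $u$ between $t_i$ and $u_0$, the net force towards $u_0$ is at least $\nu\min(|u-u_0|,g/2)-1$. Outside the gap this exceeds $1/\beta$. Move particle $i$ by an integer $d$, stopping less than one unit short of $u_0$. The work minus $|d|/\beta$ is at least
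\[
\frac\nu2\Big(\frac{g^2}4-1\Big)-\Big(1+\frac1\beta\Big)\frac g2\ge\frac{\nu g^2}{16}.
\]
Thus $Y$ contains the term
\begin{equation}
\e^{-|d|}\R_i(d)\ge\exp\beta\Big[\frac{\nu g^2}{16}+\Phi_i(t_i+d)-\Phi_i(t_i)\Big].
\label{gain}
\end{equation}
Different gaps give different terms, since $t_i+d$ lies in the gap.

\emph{Long interior gaps.} If the two ends satisfy $c_i+c_{i'}\le g$, then $\sum_{j\ne i}\e^{-|t_i+d-t_j|}\le g\e^{1-g/2}\le1/2$. By \eqref{Phi} and $\nu g^2/16\ge4g(1+1/\beta)$, the term \eqref{gain} is at least $g$. The other long interior gaps are controlled by \eqref{ends}. Hence the long interior gaps have total length at most $Y+10M$.

\emph{Gaps at the ends of the window.} We show that no gap has length $g\ge T/8$. Such a gap would be long, and
\[
\sum_{j\ne i}\e^{-|t_i+d-t_j|}\le(M+1)\e^{1-T/16}\le\tfrac12,
\]
so that $\Phi_i(t_i+d)\ge-1$. There are three cases for $\Phi_i(t_i)$.
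\begin{itemize}
\item If $t_i\ge5T$, then $\Phi_i(t_i)\le c_i\le M+1$.
\item If $t_-\le t_i<5T$, let $n=\lceil t_i\rceil$. No depth lies in $(t_i,n]$. From $\ln(1-v)\le-v$ we get
\[
\Phi_i(t_i)\le k-\sum_{j:\,t_j<t_i}\frac{x_i}{x_j}\le M+1+\e|\Delta_n| .
\]
\item If $t_i<t_-$, the particle crosses $[t_-,t_*]$. By (H1) this adds at least $2N-o(N)$ to the bracket in \eqref{gain}, which exceeds $\Phi_i(t_i)\le N$.
\end{itemize}
In every case $Y\ge\exp\beta[\nu T^2/1024-O(T^{3/2})]$. This contradicts \eqref{good}.

The interior gaps shorter than $\ell$ have total length at most $\ell M$. By \eqref{small} and \eqref{good}, $Y+10M+\ell M\le T/4$. So the interior gaps with length between $\ell$ and $\Gamma/\nu$ cover at least half of the window, and
\begin{equation}
\#\{\text{interior gaps of length}\ \ge\ell\}\ge\frac{\nu T}{2\Gamma}.
\label{manygaps}
\end{equation}

\subsection{Isolated particles}

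A \emph{cluster} is the set of particles between two consecutive interior gaps of length at least $\ell$. Call it \emph{small} if it has at most $B$ particles and the ends of these two gaps all have $c_i\le B$. By \eqref{ends}, at most $21M/B$ clusters are not small. So on the event \eqref{good}, by \eqref{manygaps}, there are at least $\nu T/(4\Gamma)$ small clusters.

The choice of $\ell$ ensures that $2B\e^{-\ell/2}\le1/(2+2\beta)$. If a small cluster has one particle, that particle is therefore isolated. If it has more, either of its two extreme particles becomes isolated when moved by $\ell/2$ into the adjacent gap. We check that one of these two moves does not lower the density.

By (H2) and \eqref{small}, $m$ stays within $1/4$ of a constant $m_0$ on the $\ell/2$-neighborhood of the cluster. Let $k$ particles be deeper than the cluster. If $m_0\ge k+1/\beta+1/2$, the deepest member is pushed deeper by a net force of at least $1/4$. Otherwise the shallowest member, which has at least $k+1$ particles deeper than itself, is pushed the other way by a net force of at least $1/4$. For the corresponding move, \eqref{Phi} and \eqref{ratio} give
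\[
\R_i(\pm\ell/2)\ge\e^{\beta(\ell/8-B-1)}\ge1 .
\]
The number of small clusters is thus at most
\[
n_{\rm iso}+\sum_i\sum_\pm\R_i(\pm\ell/2)\,\mathbf 1[i\text{ is isolated after the move}].
\]
By \eqref{transport} this has mean $3\langle n_{\rm iso}\rangle$. Hence
\begin{equation}
\langle n_{\rm iso}\rangle\ge\frac{\nu T}{24\Gamma}.
\label{iso}
\end{equation}

\subsection{Number variance}

Condition on all the depths, and write $\langle\cdot\rangle_t$ for the conditional average. Since $V$ is even, the signs form an Ising model with weight $\exp(-\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, where $J_{ij}=\beta\operatorname{artanh}\e^{-|t_i-t_j|}$. An isolated particle has $\sum_{j\ne i}J_{ij}\le1$. For such a particle put
\[
b_i=\sum_{j\ne i}J_{ij}\sigma_j,\qquad\zeta_i=\sigma_i+\tanh b_i .
\]
Given the other signs, $\zeta_i$ has mean zero and $\zeta_i\sigma_i$ has mean $\cosh^{-2}b_i\in[2/5,1]$. Also $\langle\zeta_i^2\rangle_t\le1$. For $j\ne i$, the variable $\zeta_j$ is an affine function of $\sigma_i$ with slope at most $J_{ij}$ in absolute value, so $|\langle\zeta_i\zeta_j\rangle_t|\le J_{ij}$.

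Let $\zeta$ be the sum of $\zeta_i$ over the isolated particles, all of which lie in $[-L,L]$. Since $N_{[0,L]}=\frac12\sum_{|x_j|\le L}(1+\sigma_j)$,
\[
\langle\zeta\rangle_t=0,\qquad\langle\zeta N_{[0,L]}\rangle_t\ge n_{\rm iso}/5,\qquad\langle\zeta^2\rangle_t\le2n_{\rm iso}.
\]
By the Cauchy--Schwarz inequality, the conditional variance of $N_{[0,L]}$ is at least $n_{\rm iso}/50$. Averaging and using \eqref{iso} proves Proposition \ref{prop}, with $c=1/(1200\Gamma)$. \hfill$\square$

\section{Perturbed $\beta$-Gaussian ensemble}
\label{gauss}

We now prove Theorem \ref{thm2}. For $W\in\mathcal W_\omega$ and $\I=[0,L]$ we have $\Omega_t\le\omega(\e^{-t})+(L+1)\e^{-t}$. The upper bound follows from Theorem \ref{thm1} with $t=T_N$ and from \eqref{TN}.

\subsection{One value of $N$}

Take $A=40$, the corresponding $\epsilon$ of Proposition \ref{prop}, and $\nu=\epsilon/\lambda$. Put $r_N=\e^{-T_N}$ and
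\[
W_N(x)=\frac{\nu}{2N}\Big(T_N-\ln_+\frac1{|x|}\Big)_+^2 .
\]
This function vanishes for $|x|\le r_N$ and is constant for $|x|\ge1$. By \eqref{TN}, its maximum is $\epsilon\,\omega(r_N)/2$, and its Lipschitz constant is at most $\nu/(Nr_N)\le\epsilon\,\omega(r_N)/r_N$. Since $\omega$ is concave,
\begin{equation}
|W_N(x)-W_N(y)|\le\epsilon\,\omega(r_N)\min\big(1,|x-y|/r_N\big)\le\epsilon\,\omega(|x-y|).
\label{modulus}
\end{equation}
So $W_N\in\mathcal W_\omega$. For $V=x^2/2+W_N$,
\[
m(t)=N\e^{-2t}+\nu\,(T_N-t)_+\mathbf 1[t>0].
\]
Set $T=T_N/6$, so that $\ln N\le T=O(\sqrt N)$. Then (H1) holds with $t_*=0$ and $c_*=1$. On the window $-m'=\nu+o(1)$, which gives (H2). The left side of (H3) is at most $18\nu T^2+1+|x|$. Proposition \ref{prop} gives $\Var(N_{[0,L]})\ge c\epsilon T_N/(6\lambda)$.

\subsection{A fixed potential}

Assume $\omega(0^+)=0$, and take an infinite sequence of $N$ with $T_N\ge6\ln N$. Along it, $\omega(r_N)\to0$ and $\omega(r_N)/r_N=T_N^2\e^{T_N}/(\lambda N)\to\infty$. Choose a subsequence $N_k$ so sparse that the following hold.
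\begin{itemize}
\item At each step $N_k$, $T_{N_k}$ and $\omega(r_{N_k})/r_{N_k}$ at least double, and $\omega(r_{N_k})$ is at least halved.
\item The Lipschitz constant of $\sum_{j<k}W_{N_j}$ is at most $\nu(T_{N_k}/6)^2$.
\end{itemize}
Let $W=\sum_kW_{N_k}$, a bounded function. Sum the middle expression in \eqref{modulus} separately over $r_{N_k}\le|x-y|$ and $r_{N_k}>|x-y|$. Each part is dominated by a geometric series, and we get $|W(x)-W(y)|\le4\epsilon\,\omega(|x-y|)$. Thus $W\in\mathcal W_\omega$.

Now take $N=N_k$ and $T=T_N/6$. Condition (H1) holds as before. On the window the terms $j<k$ vanish, and the terms $j>k$ add $\nu N\sum_{j>k}N_j^{-1}\le\nu$ to $-m'$. This gives (H2). In (H3), the terms $j\ge k$ contribute at most $36\nu T^2$ and the terms $j<k$ at most $\nu T^2$. Proposition \ref{prop} applies again, and Theorem \ref{thm2} is proved. \hfill$\square$

Consequences (i) and (ii) follow by solving \eqref{TN}. For (iii), choose a concave $\omega\le1$ with $\omega(0^+)=0$, with $\omega(r)\ge r^{1/7}$ on $(0,1]$, and with $\omega(\e^{-\sqrt{\lambda N}})\ge|\epsilon_N|$ for large $N$. Then $T_N\le\sqrt{\lambda N}$, and hence $T_N\ge\sqrt{\lambda N|\epsilon_N|}$, which suffices. For (iv), one direction is Theorem \ref{thm1}. For the other, a bound $T_N\le C\ln N$ for all large $N$ would give $\omega(N^{-C})=O(\ln^2N/N)$, so that $\omega(r)=O(r^{1/(2C)})$. If $\omega$ obeys no H\"older bound, then $T_N/\ln N\to\infty$ along a sequence, and Theorem \ref{thm2} applies to that sequence.

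\section{Logarithmic cusp and perturbed $\beta$-Cauchy ensembles}
\label{explicit}

\subsection{Number variance}

\begin{proof}[Proof of Theorem \ref{thm3}]
The Cauchy ensemble is invariant under $x_i\to1/x_i$. For $L>0$ this map turns $N_{[L,\infty)}$ into $N_{[0,1/L]}$, and the perturbation in $V_p^{(C)}$ into $[\ln(2+x^{-2})]^{-p}$. Let $V$ be this transformed potential or $V_p$.

In both cases $V$ is even and $V(0)=0$. Direct differentiation gives the following, uniformly in $N\ge2$. The function $xV'(x)$ is positive for $x>0$ and is bounded away from zero on each half-line $x\ge x_0>0$. Next, $|V'(x)|\le C(|x|+1/|x|)$. Finally, as $t\to\infty$,
\begin{equation}
V(\e^{-t})\asymp t^{-p},\qquad\frac{\dd^2}{\dd t^2}V(\e^{-t})\asymp t^{-p-2}.
\label{cusp}
\end{equation}
Hence (H1) holds for a large fixed $t_*$. Treating $|x|\le\e^{-T/2}$ and $|x|>\e^{-T/2}$ separately, we also find, for large $T$,
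\begin{equation}
|V(x)-V(y)|\le CT^{-p}(1+|x|)\qquad\text{for }|x-y|\le\e^{-T}.
\label{cuspmod}
\end{equation}
Theorem \ref{thm1} with $t=N^{1/(p+2)}$ now gives the upper bound.

By \eqref{cusp} and \eqref{cuspmod}, conditions (H2) and (H3) hold with $\nu=c'NT^{-p-2}$, where $c'$ and $A$ do not depend on $N$ or $T$. Choose $T\asymp N^{1/(p+2)}$ so that $\nu=\epsilon/\lambda$. Proposition \ref{prop} gives the lower bound.

It remains to treat $L=0$ for $V_p^{(C)}$. The counts $N_{[0,\infty)}$ and $N_{[1,\infty)}$ differ by $N_{[0,1]}$, whose variance is $O(\ln N)$ by Theorem \ref{thm1}.
\end{proof}

\subsection{Calculation of the rate function}

We use the following standard facts \cite{AGZ,ST}. The mean empirical measure converges weakly to $\mu_V$. The measure $\mu_V$ is characterized by the condition that $V(x)-\int\ln|x-y|\dd\mu_V(y)$ is constant on its support and no smaller elsewhere, up to a set of zero capacity. Consequently, if $\mu=\mu_V+\tau$ has finite action,
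\begin{equation}
S[\mu]-S[\mu_V]\ge\tfrac12\mathcal E(\tau),\qquad
\mathcal E(\tau)=-\iint\ln|x-y|\,\dd\tau\,\dd\tau=\int_0^\infty|\hat\tau(q)|^2\frac{\dd q}{q},
\label{energy}
\end{equation}
with equality when $\mu$ is carried by the support of $\mu_V$. The Fourier expression gives $|\int f\dd\tau|\le C\|f\|\,\mathcal E(\tau)^{1/2}$ for compactly supported Lipschitz $f$, where $\|f\|^2=\iint(f(x)-f(y))^2(x-y)^{-2}\dd x\,\dd y$.

\begin{proof}[Proof of Theorem \ref{thm4}]
For large $t$, take trapezoidal functions $f_-\le\mathbf 1_\I\le f_+$ whose sloping parts have width $\e^{-4t}/2$ and touch the endpoints. They satisfy $\|f_\pm\|^2\le Ct$. Letting $N\to\infty$ in Lemma \ref{wegner} gives $\int(f_+-f_-)\dd\mu_V\le C(\e^{-t}+\Omega_t/t)$. Test $\tau$ against $f_+$ if $\delta>0$, and against $f_-$ if $\delta<0$. With \eqref{energy} this gives
\[
|\delta|\le C\sqrt{t\,\psi(\overline k+\delta)}+C\big(\e^{-t}+\Omega_t/t\big).
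\]
For continuous $V$ take $t=\epsilon/|\delta|$. The last term is then $o(|\delta|)$, so $\liminf\psi/|\delta|^3\ge1/(C^2\epsilon)$ for every $\epsilon>0$. For $V_p$ we have $\Omega_t=O(t^{-p})$. Taking $t$ to be a large multiple of $|\delta|^{-1/(p+1)}$ gives $\psi\ge c|\delta|^{2+1/(p+1)}$.

For the opposite bound, take
\[
\dd\tau=\frac\delta t\,\frac{\dd x}{x}\qquad\text{on }\e^{-2t}<|x|<\e^{-t}.
\]
This has total mass zero, and $\tau([0,L])=\delta$ for large $t$. By Appendix \ref{app}, the density of $\mu_{V_p}$ on this set is at least $c\,t^{-p-2}/|x|$. Hence $\mu_{V_p}+\tau\ge0$ if $t$ is a small multiple of $|\delta|^{-1/(p+1)}$. The equality case of \eqref{energy} gives
\[
\psi(\overline k+\delta)\le\frac{\delta^2}{t^2}\int_t^{2t}\!\!\int_t^{2t}\ln\coth\frac{|s-s'|}2\,\dd s\,\dd s'\le\frac{\pi^2\delta^2}{2t}\le C|\delta|^{2+1/(p+1)}. \qedhere
\]
\end{proof}

\section{Conclusions}
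\label{concl}

Part of the logarithmic law \eqref{loglaw} holds for every potential: at fixed $\beta$, each scale around an endpoint adds a bounded amount to the number variance. What depends on the potential is the number of scales that contribute. It is $O(\ln N)$ under a H\"older condition, and $O(\sqrt N)$ when $V$ is merely bounded near the endpoints. Theorem \ref{thm2} shows that the resulting bound has the right order in $N$ for each modulus of continuity, and in $\beta\ge1$, whenever $T_N\ge6\ln N$.

Our examples concentrate eigenvalues at an endpoint of $\I$, which in the Cauchy case is the point at infinity. They do not affect the results of \cite{MMSV} for the three classical ensembles. We have not determined the constant in the square-root law. Also, for $\beta=2$ a general matrix potential does not correspond to a quantum trap, so the largest number variance of fermions in a rough trapping potential is a separate question.

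\appendix

\section{Equilibrium density of the cusp ensemble}
\label{app}

We write $\mu_{V_p}$ as a mixture of arcsine laws, following Buyarov and Rakhmanov \cite{BR}. The function $\ln(1+\e^{2t/p})$ is log-concave, so $V_p(\e^{-t})$ is convex in $t$. Hence $v(x)=xV_p'(x)$ increases on $(0,\infty)$, from $0$ to $\infty$. The same is then true of
\[
\mathcal M(s)=\frac2\pi\int_0^{\pi/2}v(s\sin\vartheta)\,\dd\vartheta=\frac2\pi\int_0^s\frac{v(u)\,\dd u}{\sqrt{s^2-u^2}} .
\]
Define $s_*$ by $\mathcal M(s_*)=1$. Let $\alpha_s$ be the arcsine law on $[-s,s]$, and put $\mu=\int_0^{s_*}\alpha_s\,\dd\mathcal M(s)$. Recall that
\[
\int\ln|x-y|\,\dd\alpha_s(y)=\ln(s/2)+\operatorname{arcosh}\max(1,|x|/s).
\]
Since $\mathcal M(s)\le v(s)=O(|\ln s|^{-p-1})$ near $0$, the integral $\int_0^{s_*}\ln s\,\dd\mathcal M$ is finite. For $x>0$, integration by parts and Fubini's theorem give
\[
\int_0^x\operatorname{arcosh}\frac xs\,\dd\mathcal M(s)
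=\frac2\pi\int_0^xv(u)\int_u^x\frac{x\,\dd s}{s\sqrt{(x^2-s^2)(s^2-u^2)}}\,\dd u
=\int_0^x\frac{v(u)}u\,\dd u=V_p(x).
\]
Thus $V_p(x)-\int\ln|x-y|\dd\mu(y)$ is constant on $[-s_*,s_*]$ and larger outside, so $\mu=\mu_{V_p}$. For small $x>0$ its density at $\pm x$ is
\[
\int_x^{s_*}\frac{\dd\mathcal M(s)}{\pi\sqrt{s^2-x^2}}\ \ge\ \frac{\mathcal M(2x)-\mathcal M(x)}{2\pi x}\ \ge\ \frac{c}{x\,|\ln x|^{p+2}} .
\]
In the last step we kept only $\vartheta\ge\pi/6$ and used $v(2u)-v(u)\asymp|\ln u|^{-p-2}$, which follows from \eqref{cusp}.

\end{document}
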